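# A Sharp Dimension-Free Bound for Identifying the Optimal Active Set of a P-Matrix LCP by Noninterior Continuation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many Newton systems are needed to identify the optimal active set of a linear complementarity problem with a P-matrix. Let $\ell>0$ be a given lower bound for the matrix constant of Burke and Xu. We show that a restarted noninterior continuation method, in exact arithmetic, finds the optimal active set and the solution after $O(1+\nu\ell^{-1/2}\log(2/\ell))$ linear systems. The starting point is arbitrary and nondegeneracy is not assumed. Here $\nu$ is the number of orders of magnitude, in base $2/\ell$, among the components of the solution that the starting point misclassifies. In particular, $\nu$ is at most the number of these components, whatever the right-hand side. For $\ell\le1/900$ and unrestricted dimension, the bound is optimal up to a constant factor among deterministic methods that access the matrix only through Newton systems.

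**AMS subject classifications:** 90C33; 65H10; 90C60

**Key words:** Linear complementarity, P-matrix, Noninterior continuation method, Optimal active set, Lower bound

## 1. Introduction

For $M\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem LCP$(M,q)$ asks for a vector $w=(x,y)\in R^{2n}$ with

$$y=Mx+q,\qquad x\ge0,\quad y\ge0,\quad x^Ty=0. \tag{1.1}$$

When $M$ is a P-matrix, there is exactly one solution $w^*=(x^*,y^*)$, see [5]. One linear system yields this solution once the optimal active set $\{i\mid x_i^*=0\}$ is known.

Noninterior continuation methods [3, 13] apply Newton's method to a smoothed form of (1.1) and may be started anywhere. Their complexity for approximate solutions was analyzed in [10] for monotone problems and in [6] for symmetric cone programs. For P-matrices, Burke and Xu [2] gave a bound in terms of a constant $\mathcal L\in(0,1]$ of the matrix, which is recalled in Section 3. Results on finite termination of related methods can be found in [7, 11], and a rounding procedure for interior point methods in [12].

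Our point of departure is the theorem of Xiu and Zhang [22, Theorem 4.1]. They assume that $M$ is a P-matrix and that the solution is nondegenerate, that is, $\sigma_{LCP}:=\min_i|x_i^*-y_i^*|>0$. Their method, which uses the value $\mathcal L$, identifies the optimal active set within

$$O\left(\rho\log\frac{\beta_0\mu_0}{\tau}\right),\qquad \rho=\beta_0\left(1+\frac1{\mathcal L}\right)^2, \tag{1.2}$$

iterations. Here $\mu_0$ is the first smoothing parameter, $\beta_0\ge1$ measures the initial residual, and $0<\tau\le\mathcal L^2\sigma_{LCP}/64$. They ask whether nondegeneracy can be dispensed with, and they point out the difficulty of estimating $\mathcal L$.

Two other lines of work bear on (1.2). The first concerns the condition number. Classical interior point bounds are linear in the handicap $\hat\kappa$ of the matrix [14]. Ma, Végh and Vladu [15] recently obtained a square-root dependence: for sufficient matrices, $O(\min\{\sqrt n(1+\hat\kappa),\,n^{9/8}\sqrt{1+\hat\kappa}\})$ Newton steps halve the complementarity gap. Their bound for an exact solution has a further factor involving the encoding length of $(M,q)$. The second line concerns bounds that do not involve the right-hand side. Such bounds are known for linear programs [20, 21], for discounted decision processes and games [9, 23], and for problems (1.1) whose matrix has a contractive Cayley transform [4, 19].

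In Section 2 we describe a restarted continuation method which uses a number $\ell\in(0,\mathcal L]$. In Section 3 we prove that, for every P-matrix and in every dimension, one full Newton step suffices for each change of the smoothing parameter by a factor $1+\sqrt\ell/1000$. It follows that each restart corrects the largest misclassified components of the solution. In Section 4 we conclude, without nondegeneracy, that the optimal active set is found after

$$O\left(1+\frac{\nu}{\sqrt\ell}\log\frac2\ell\right) \tag{1.3}$$

linear systems. Here $\nu$ is the least number of intervals $[t,2t/\ell]$ that cover the values $|x_i^*-y_i^*|$ at the indices misclassified by the starting point.

For $\ell=\mathcal L$, (1.3) implies (1.2) with $\rho$ replaced by $\mathcal L^{-1/2}$. Since $\nu\le n$, it also gives a bound that is free of $q$, of $\sigma_{LCP}$ and of the starting point. A variant needs no information on $\mathcal L$, if $\nu$ is taken over all nonzero components. In Section 5 we show that, for $\ell\le1/900$ and unrestricted $n$, no deterministic method that accesses $M$ only through Newton systems can improve (1.3) by more than a constant factor.

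We count linear systems and assume exact real arithmetic with square roots. Since $\mathcal L$ may be exponentially small, (1.3) is not a polynomial bound for all P-matrices. Lemma 3.1 below gives $1+4\hat\kappa\le n/\mathcal L$, so that in terms of $\mathcal L$ the bound of [15] is $O(\min\{n^{3/2}\mathcal L^{-1},n^{13/8}\mathcal L^{-1/2}\})$ per halving, against $O(\mathcal L^{-1/2})$ here. On the other hand, [15] covers more matrices, and $\hat\kappa$ can be much smaller than $1/\mathcal L$.

We write $I=\{1,\dots,n\}$, $E$ for the identity matrix, $\|\cdot\|$ for the Euclidean norm, $\mathbb E$ for expectation and $\log$ for the binary logarithm. With a point $w=(x,y)$ we always associate $z=x-y$. Thus $z^*=x^*-y^*$ and $\triangle z=\triangle x-\triangle y$.

## 2. A restarted algorithm

We use the Chen–Harker–Kanzow–Smale function

$$p(t,\mu)=\frac{t+\omega(t,\mu)}2,\qquad \omega(t,\mu)=\sqrt{t^2+4\mu^2},\qquad t\in R,\ \mu>0.$$

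Primes denote derivatives with respect to $t$.

LEMMA 2.1. *With $\omega=\omega(t,\mu)\ge2\mu$, the following hold.*

*(i) $p(t,\mu)-p(-t,\mu)=t$, $\ p(t,\mu)p(-t,\mu)=\mu^2$ and $p(\pm t,\mu)\ge\mu^2/\omega$.*

*(ii) $0<p'<1$, $\ p'(1-p')=\mu^2/\omega^2$ and $p''=2\mu^2/\omega^3$.*

*(iii) $\mu\,\partial_\mu p=2\mu^2/\omega$ and $|\mu\,\partial_\mu p'|\le2\mu^2/\omega^2$.*

*(iv) If $|\tilde t-t|\le\mu/70$ and $1/1.001\le\tilde\mu/\mu\le1.001$, then $0.99\le\omega(\tilde t,\tilde\mu)/\omega\le1.01$.*

*Proof.* Parts (i)–(iii) follow by direct computation, using $p(t,\mu)+p(-t,\mu)=\omega$. The function $\omega$ is 1-Lipschitz in $t$, so the change of $t$ in (iv) alters it by at most $\omega/140$. The change of $\mu$ alters it by a factor between $1/1.001$ and $1.001$. □

Define $\Phi(w,\mu)\in R^n$ by $\Phi_i(w,\mu)=x_i-p(z_i,\mu)$. For a shift $h\in R^n$ we consider the equations

$$y=Mx+q,\qquad\Phi(w,\mu)=h. \tag{2.1}$$

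By a *Newton system* we mean a linear system

$$v=Mu,\qquad (E-D)u+Dv=f, \tag{2.2}$$

where $f\in R^n$ and $D$ is diagonal with entries in $[0,1]$. If $f=0$, then (2.2) gives $u_iv_i\le0$ for all $i$, which for a P-matrix forces $u=0$ [5, Theorem 3.3.4]. Hence (2.2) is uniquely solvable.

Let $w$ satisfy $y=Mx+q$. The *Newton step for $(\mu,h)$* adds to $w$ the solution $\triangle w=(\triangle x,\triangle y)$ of (2.2) with $D=\mathrm{diag}\{p'(z_i,\mu)\}$ and $f=h-\Phi(w,\mu)$. Equivalently, $\triangle y=M\triangle x$ and

$$x_i+\triangle x_i=h_i+p(z_i,\mu)+p'(z_i,\mu)\triangle z_i,\qquad i\in I. \tag{2.3}$$

For $B\subseteq I$, the *basic point* $w(B)$ is defined by $y=Mx+q$, $y_i=0$ for $i\in B$, and $x_i=0$ for $i\notin B$. It is obtained from one system (2.2), in which the diagonal of $D$ is the indicator vector of $B$ and $f=-Dq$. Its infeasibility is

$$r(B)=\|\min\{x(B),y(B)\}\|_\infty .$$

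Clearly $r(B)=0$ if and only if $w(B)=w^*$.

**Algorithm.** Given $\ell\in(0,1]$, put $\eta=\sqrt\ell/1000$.

**Step 0.** (Start) Take any $\hat x\in R^n$. Set $\hat y=M\hat x+q$ and $B:=B^0:=\{i\mid\hat x_i>\hat y_i\}$.

**Step 1.** (Restart) Compute $w:=w(B)$ and $r:=r(B)$. If $r=0$, stop. Otherwise set $\mu:=r$ and $h:=\Phi(w,\mu)$.

**Step 2.** (Increase of $\mu$) While $\mu<15000\,r/\ell$, set $\mu:=(1+\eta)\mu$ and take one Newton step for $(\mu,h)$.

**Step 3.** (Removal of the shift) Set $h:=0$ and take one Newton step for $(\mu,0)$.

**Step 4.** (Decrease of $\mu$) While $\mu\ge\ell^{5/2}r/8$, set $\mu:=\mu/(1+\eta)$ and take one Newton step for $(\mu,0)$.

**Step 5.** (Update of $B$) Add to $B$ every $i$ with $z_i>2\mu/\sqrt\ell$, and delete from $B$ every $i$ with $z_i<-2\mu/\sqrt\ell$. Go to Step 1.

One pass through Steps 1–5 is called a *cycle*.

REMARKS

(1) There is no line search, and no sign condition is imposed on the iterates. For a P-matrix, all steps are well defined for every $\ell\in(0,1]$. The condition $\ell\le\mathcal L$ is needed only in the analysis.

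(2) The shift in Step 1 makes $w(B)$ an exact solution of (2.1). Step 2 follows the shifted path backwards until the shift is negligible. This is the idea of the auxiliary path of Nesterov and Nemirovskii [18].

(3) Step 5 settles the variables that are provably large, in the manner of Tardos [20]. The restart then skips the scales at which nothing remains to be corrected, a role played by the layered steps in the method of Vavasis and Ye [21].

## 3. Identification of the optimal active set

In this section we determine what one cycle achieves. We work under the following assumption.

ASSUMPTION (A) $M$ is a P-matrix and $0<\ell\le\mathcal L$.

The constant $\mathcal L$ is defined as follows. Mathias and Pang [16] associate with a P-matrix the positive number $\alpha(M)=\min_{\|u\|_\infty=1}\max_iu_i(Mu)_i$. For $J\subseteq I$ and $\bar J=I\setminus J$, the principal pivotal transform $\mathcal P_J(M)$ is the P-matrix that maps $(v_J,u_{\bar J})$ to $(u_J,v_{\bar J})$ whenever $v=Mu$. Following Burke and Xu [2], we set

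$$\mathcal L=\min_{J\subseteq I}\alpha(\mathcal P_J(M)).$$

LEMMA 3.1. *If $M$ is a P-matrix, then*

$$\mathcal L=\min_{u\ne0}\frac{\max_iu_i(Mu)_i}{\|(u,Mu)\|_\infty^2}. \tag{3.1}$$

*In particular, $\mathcal L\le1$.*

*Proof.* With $v=Mu$, the map $u\mapsto(v_J,u_{\bar J})$ is a linear bijection. Hence $\alpha(\mathcal P_J(M))$ is the minimum over $u\neq0$ of $\max_iu_iv_i/\|(v_J,u_{\bar J})\|_\infty^2$. The numerator is positive and independent of $J$. The largest denominator over all $J$ is $\|(u,v)\|_\infty^2$. □

We measure proximity to the path by the sets

$$\mathcal N(h,\mu)=\{w\mid y=Mx+q,\ x\ge h,\ y\ge h,\ (x_i-h_i)(y_i-h_i)\le\mu^2\ \ \forall i\in I\}.$$

They increase with $\mu$. By Lemma 2.1(i), a solution of (2.1) lies in $\mathcal N(h,\mu)$. Also, $w^*\in\mathcal N(0,\mu)$ for every $\mu$.

LEMMA 3.2. *Under Assumption (A), any $w,\tilde w\in\mathcal N(h,\mu)$ satisfy $\|z-\tilde z\|_\infty\le2\mu/\sqrt\ell$.*

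*Proof.* Let $(u,v)=w-\tilde w$. If $u_i$ and $v_i$ are both positive, then $u_iv_i\le(x_i-h_i)(y_i-h_i)\le\mu^2$. If both are negative, we argue in the same way with $\tilde w$. Otherwise $u_iv_i\le0$. Now (3.1) gives $\|(u,v)\|_\infty\le\mu/\sqrt\ell$. □

Applying (3.1) to each Newton step separately only justifies relative changes of $\mu$ of order $\ell$. To reach the order $\sqrt\ell$, we shall represent all the steps at once through Gaussian moments of vectors to which (3.1) applies directly. The following inequality is what allows such a representation to absorb quadratic error terms. An analogy with the weight bound for regular branching programs in [1] suggested looking for an estimate of this kind.

LEMMA 3.3. *Let $t$ be a standard Gaussian vector in $R^m$, let $\zeta=\zeta(t)$ be measurable with $|\zeta|\le R$, and let $a=\mathbb E[\zeta t]$. Then $\|a\|\le R$, and for every unit vector $\lambda$,*

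$$\|a\|^2\le3R\;\mathbb E\big[|\zeta|\,|\lambda^Tt|\big].$$

*Proof.* We may take $R=1$. For each unit vector $e$ we have $|e^Ta|\le\mathbb E|e^Tt|\le1$, which proves the first claim.

Put $s=\lambda^Tt$ and $A=\mathbb E[|\zeta||s|]\le1$. Then $|\lambda^Ta|\le A$. Let $e$ be a unit vector orthogonal to $\lambda$, so that $s'=e^Tt$ is independent of $s$. For $\gamma>0$,

$$|\zeta||s'|\le|\zeta||s|/\gamma+(|s'|-|s|/\gamma)_+ .$$

The integral of the last term over $s\in(-\infty,\infty)$ is $\gamma s'^2$, and the density of $s$ is at most $1/2$. Therefore $|e^Ta|\le A/\gamma+\gamma/2$. Taking the infimum over $\gamma$ gives $|e^Ta|\le\sqrt{2A}$. Thus $\|a\|^2\le A^2+2A\le3A$. □

The next lemma is the main tool of the paper. It shows that a family of Newton systems, coupled by small quadratic terms, has a bounded solution. The bound depends neither on $n$ nor on the size of the family.

LEMMA 3.4. *Let Assumption (A) hold. For $b=0,\dots,K$, let $R_b>0$, $d^b\in(0,1)^n$ and $\kappa_i^b=d_i^b(1-d_i^b)$. Let $\Omega$ be the set of tuples $a=(a^0,\dots,a^K)$ of vectors in $R^m$ with $\|a^b\|\le R_b$. Suppose that the maps $G_i^b:\Omega\to R^m$ are continuous and satisfy*

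$$\|G_i^b(a)\|\le\frac{R_b}2\sqrt{\ell\kappa_i^b}+\frac{\kappa_i^b}{6R_b}\|a^b\|^2 . \tag{3.2}$$

*Then there are $U^0,\dots,U^K\in R^{n\times m}$ such that the $i$th rows $u_i^b$ of $U^b$ and $a_i^b$ of $(E-M)U^b$ satisfy, for all $i$ and $b$,*

$$a_i:=(a_i^0,\dots,a_i^K)\in\Omega,\qquad u_i^b-d_i^ba_i^b=G_i^b(a_i). \tag{3.3}$$

*Proof.* We first fix $b$ and omit it from the notation. Put $\epsilon_i=\sqrt{\pi/2}\,(R/2)\sqrt{\ell\kappa_i}$. For $\sigma\in[-1,1]^n$, consider the following system in $\xi\in R^n$:

$$\zeta=(E-M)\xi,\qquad \xi_i-d_i\zeta_i=\sigma_i\Big(\epsilon_i+\frac{\kappa_i}2\min\{|\zeta_i|,R\}\Big),\quad i\in I. \tag{3.4}$$

The left side of the second equation is a nonsingular linear function of $\xi$, by the unique solvability of (2.2). The right side is bounded and continuous. So a solution exists by Brouwer's theorem.

For two solutions we have $\xi_i-\tilde\xi_i=\bar d_i(\zeta_i-\tilde\zeta_i)$ with $|\bar d_i-d_i|\le\kappa_i/2$, hence with $\bar d_i\in(0,1)$. Their difference thus solves a homogeneous system (2.2), and the solution is unique.

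To bound it, write (3.4) as

$$(1-\bar d_i)\xi_i+\bar d_i(M\xi)_i=\sigma_i\epsilon_i$$

with new numbers $\bar d_i$ satisfying $|\bar d_i-d_i|\le\kappa_i/2$. Then $\bar d_i(1-\bar d_i)\ge\kappa_i/2$, and the inequality $4ss'\le(s+s')^2$ gives

$$\xi_i(M\xi)_i\le\frac{\epsilon_i^2}{2\kappa_i}=\frac{\pi\ell R^2}{16}\le\frac{\ell R^2}4 .$$

By (3.1), $\|(\xi,M\xi)\|_\infty\le R/2$. Hence $\|\zeta\|_\infty\le R$, and the minimum in (3.4) equals $|\zeta_i|$. Being unique and uniformly bounded, the solution depends continuously on $\sigma$.

Now let $\lambda=(\lambda_i^b)$ be a family of vectors in the closed unit ball of $R^m$, and let $t$ be a standard Gaussian vector in $R^m$. Denote by $\xi^b(t),\zeta^b(t)$ the solution of (3.4) for the index $b$ and

$$\sigma_i=\|\lambda_i^b\|\,\mathrm{sign}\big((\lambda_i^b)^Tt\big).$$

Define $U^b=\mathbb E[\xi^b(t)t^T]$. Then $a_i^b=\mathbb E[\zeta_i^b(t)t]$, so $a_i\in\Omega$ by Lemma 3.3. Along any convergent sequence of families $\lambda$, the vectors $\sigma$ converge to the vector of the limit family for almost every $t$. By dominated convergence, $U^b$ is a continuous function of $\lambda$.

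Put $g_i^b=u_i^b-d_i^ba_i^b$. If $\|\lambda_i^b\|=1$, then $\mathbb E|(\lambda_i^b)^Tt|=\sqrt{2/\pi}$, and (3.4), Lemma 3.3 and (3.2) yield

$$(\lambda_i^b)^Tg_i^b=\frac{R_b}2\sqrt{\ell\kappa_i^b}+\frac{\kappa_i^b}2\,\mathbb E\big[|\zeta_i^b|\,|(\lambda_i^b)^Tt|\big]\ \ge\ \|G_i^b(a_i)\|. \tag{3.5}$$

Consider the continuous map that replaces each $\lambda_i^b$ by the projection of $\lambda_i^b+G_i^b(a_i)-g_i^b$ onto the unit ball. By Brouwer's theorem it has a fixed point. At this point

$$G_i^b(a_i)-g_i^b=s_i^b\lambda_i^b,\qquad s_i^b\ge0,$$

where $s_i^b=0$ unless $\|\lambda_i^b\|=1$. If $\|\lambda_i^b\|=1$, we take the inner product with $\lambda_i^b$ and obtain $s_i^b\le0$ from (3.5). So all $s_i^b$ vanish, and (3.3) holds. □

With this lemma we can follow the path by single Newton steps.

THEOREM 3.1. *Let Assumption (A) hold and let $\eta=\sqrt\ell/1000$. Let $w^0$ solve (2.1) for $(\mu_0,h^0)$. For $k=0,\dots,K$, let $w^{k+1}=w^k+\triangle w^k$ be given by the Newton step for $(\mu_k,h^k)$. Suppose that for $1\le k\le K$ and $i\in I$,*

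$$\frac1{1+\eta}\le\frac{\mu_k}{\mu_{k-1}}\le1+\eta,\qquad|h_i^k-h_i^{k-1}|\le\frac{\eta\mu_k^2}{\omega(z_i^k,\mu_k)}. \tag{3.6}$$

*Then $\|\triangle z^k\|_\infty\le\mu_k/70$ and $w^{k+1}\in\mathcal N(h^k,\mu_k)$ for $k=0,\dots,K$.*

*Proof.* We prove the bound on the steps by induction on $K$. It holds for $K=0$ because $\triangle w^0=0$. Let $K\ge1$ and assume it for all $k<K$. We fix a coordinate $i$ and omit it from the notation. Put

$$\omega_k=\omega(z^k,\mu_k),\qquad d_k=p'(z^k,\mu_k),\qquad\kappa_k=d_k(1-d_k)=\frac{\mu_k^2}{\omega_k^2},\qquad\Lambda_k=\frac{1.1\,\kappa_k}{\mu_k}.$$

*The recursion for the steps.* Let $j<K$. By Lemma 2.1(ii) and (iv), $0<p''(\cdot,\mu_j)\le\Lambda_j$ between $z^j$ and $z^{j+1}$, and $\Lambda_{j+1}\le1.1\Lambda_j$. Hence

$$\begin{aligned}
p(z^{j+1},\mu_j)-p(z^j,\mu_j)-d_j\triangle z^j&=\psi_j(\triangle z^j)^2,&&0\le\psi_j\le\Lambda_j/2,\\
d_{j+1}-d_j&=\chi_j\triangle z^j+\gamma_j,&&0\le\chi_j\le\Lambda_j,
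\end{aligned} \tag{3.7}$$

where $\gamma_j=p'(z^{j+1},\mu_{j+1})-p'(z^{j+1},\mu_j)$. Lemma 2.1(iii) and (iv) give $|\gamma_j|\le3\eta\kappa_j$. We set $\gamma_K=0$.

Subtracting two consecutive equations (2.3), we obtain

$$\triangle x^k-d_k\triangle z^k=f_k+\psi_{k-1}(\triangle z^{k-1})^2,\qquad0\le k\le K. \tag{3.8}$$

Here $f_k=h^k-h^{k-1}+p(z^k,\mu_k)-p(z^k,\mu_{k-1})$ for $k\ge1$, and both terms on the right of (3.8) are zero for $k=0$. By (3.6) and Lemma 2.1(iii) and (iv),

$$|f_k|\le4\eta\mu_k^2/\omega_k=4\eta\mu_k\sqrt{\kappa_k}. \tag{3.9}$$

*The maps $G^b$.* We shall use Lemma 3.4 with $m=K+1$, $R_b=\mu_b/100$ and the slopes $d_b$. The components of a vector $c\in R^{K+1}$ are written $[c]_0,\dots,[c]_K$, and $e^0,\dots,e^K$ are the unit vectors. Let $\Pi_j$ be the projection that sets the components $0,\dots,j$ to zero. For $a\in\Omega$ and $b\le j$, define

$$c^j=\sum_{b\le j}4^{b-j}a^b,\qquad Z_j=\sum_{b\le j}8^{b-j}\|a^b\|^2,\qquad\theta_{jb}=\frac{8^{b-j}\|a^b\|^2}{Z_j},$$

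with $\theta_{jb}=0$ if $Z_j=0$. Since $\mu_b\le1.001^{j-b}\mu_j$, and by the Cauchy–Schwarz inequality,

$$\|c^j\|\le\mu_j/70,\qquad\|c^j\|^2\le2Z_j. \tag{3.10}$$

Put

$$Q^j=\chi_j[c^j]_j\,\Pi_jc^j+4\psi_j[c^j]_j^2\,e^{j+1},\qquad j<K,$$

$$G^b(a)=f_be^b+\gamma_b\Pi_bc^b+\sum_{j=b}^{K-1}4^{j-b}\theta_{jb}Q^j .$$

By (3.7) and (3.10), $\|Q^j\|\le3\Lambda_j\|c^j\|^2\le6\Lambda_jZ_j$. Thus

$$\|\theta_{jb}Q^j\|\le6\Lambda_j8^{b-j}\|a^b\|^2 .$$

This shows that $G^b$ is continuous, also where some $Z_j$ vanishes. It also shows that the sum in $G^b$ has norm at most

$$6\|a^b\|^2\sum_{j=b}^{K-1}2^{b-j}\Lambda_j\le\frac{6\Lambda_b}{1-0.55}\|a^b\|^2\le\frac{15\kappa_b}{\mu_b}\|a^b\|^2\le\frac{\kappa_b}{6R_b}\|a^b\|^2 .$$

By (3.9) and (3.10), the first two terms of $G^b$ together have norm at most $5\eta\mu_b\sqrt{\kappa_b}=\frac12R_b\sqrt{\ell\kappa_b}$. So (3.2) holds. We carry out this construction for every coordinate, and let $U^0,\dots,U^K$ be the matrices given by Lemma 3.4.

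*Recovery of the Newton steps.* We claim that for $k=0,\dots,K$ the vector

$$\tilde u^k=\sum_{b\le k}4^{b-k}U^be^k\in R^n$$

equals $\triangle x^k$. In the coordinate under consideration, with $a=a_i$, the entry of $(E-M)\tilde u^k$ is $[c^k]_k$. Suppose that the claim holds for all $j<k$, so that $[c^j]_j=\triangle z^j$ for these $j$. We have $[Q^j]_k=0$ for $j\ge k$, and $\sum_{b\le j}\theta_{jb}Q^j=Q^j$. With (3.7) this gives

$$\begin{aligned}
\sum_{b\le k}4^{b-k}[G^b(a)]_k
&=f_k+\psi_{k-1}(\triangle z^{k-1})^2+\sum_{j<k}4^{j-k}(d_{j+1}-d_j)[c^j]_k\\
&=f_k+\psi_{k-1}(\triangle z^{k-1})^2+\sum_{b\le k}4^{b-k}(d_k-d_b)[a^b]_k .
\end{aligned}$$

By (3.3), the left side equals $\tilde u^k-\sum_{b\le k}4^{b-k}d_b[a^b]_k$. Therefore, in every coordinate,

$$\tilde u^k-d_k[c^k]_k=f_k+\psi_{k-1}(\triangle z^{k-1})^2 .$$

By (3.8), $\tilde u^k$ and $\triangle x^k$ solve the same system of the form (2.2), and the claim follows. In particular, $|\triangle z^K|=|[c^K]_K|\le\mu_K/70$ by (3.10). This completes the induction.

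*The neighborhood.* The first line of (3.7) now holds for all $j\le K$. By (2.3) and Lemma 2.1(i),

$$x^{k+1}-h^k=p(z^{k+1},\mu_k)-\psi_k(\triangle z^k)^2,\qquad y^{k+1}-h^k=p(-z^{k+1},\mu_k)-\psi_k(\triangle z^k)^2 .$$

Moreover,

$$0\le\psi_k(\triangle z^k)^2\le\kappa_k\mu_k\le\frac{\mu_k^2}{2\omega_k}\le p(\pm z^{k+1},\mu_k).$$

So $x^{k+1}-h^k$ and $y^{k+1}-h^k$ are nonnegative, and their product is at most $\mu_k^2$. □

We turn to the basic points. The set of indices *misclassified* by $B$, and the largest magnitude among them, are

$$W(B)=\{i\in B\mid z_i^*<0\}\cup\{i\notin B\mid z_i^*>0\},\qquad s(B)=\max_{i\in W(B)}|z_i^*|,$$

with $s(B)=0$ if $W(B)=\emptyset$. A degenerate index, for which $z_i^*=0$, is never misclassified.

LEMMA 3.5. *If $M$ is a P-matrix, then $\mathcal L\,s(B)\le r(B)\le s(B)/\mathcal L$ for every $B\subseteq I$.*

*Proof.* Let $(u,v)=w(B)-w^*$, $r=r(B)$ and $s=s(B)$. If $i\notin W(B)$, then $u_i=0$ or $v_i=0$. If $i\in W(B)\cap B$, then $u_i=x_i(B)\ge-r$ and $v_i=-|z_i^*|$, so $u_iv_i\le rs$. The case $i\in W(B)\setminus B$ is symmetric.

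These formulas also show that $\|(u,v)\|_\infty\ge s$, and $w^*\ge0$ gives $\|(u,v)\|_\infty\ge r$. By (3.1), $\mathcal L\max\{r,s\}^2\le rs$, which implies both inequalities. □

We can now prove the main result of this section.

THEOREM 3.2. *(Identification in One Cycle). Let Assumption (A) hold. If a cycle starts from $B$ with $r(B)>0$ and produces $B^+$, then*

$$W(B^+)\subseteq W(B),\qquad s(B^+)<\frac\ell2\,s(B),\qquad r(B^+)<\frac\ell2\,r(B).$$

*Proof.* We apply Theorem 3.1 with $w^0=w(B)$, $\mu_0=r=r(B)$ and $h^0=h=\Phi(w^0,r)$. The step with $k=0$ is null, and the later steps are those of the cycle. Condition (3.6) is evident except at Step 3.

To check it there, put $\omega_i^0=\omega(z_i^0,r)$. We have $h_i=(x_i^0+y_i^0-\omega_i^0)/2$, and $|x_i^0+y_i^0|=|z_i^0|$ because $x_i^0y_i^0=0$. If $x_i^0+y_i^0\ge0$, then $|h_i|=2r^2/(\omega_i^0+|z_i^0|)$. Otherwise $|z_i^0|\le r$ and $|h_i|\le\omega_i^0\le\sqrt5\,r$. In both cases

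$$|h_i|\,\omega_i^0\le5r^2,\qquad|h_i|\le5r/2 .$$

Let $w$ and $\mu\ge15000\,r/\ell$ be the values at the end of Step 2. Theorem 3.1, applied to the steps taken so far, gives $w\in\mathcal N(h,\mu)$. This set also contains $w^0$. By Lemma 3.2,

$$\omega(z_i,\mu)\le|z_i|+2\mu\le\omega_i^0+4\mu/\sqrt\ell .$$

Consequently

$$|h_i|\,\omega(z_i,\mu)\le5r^2+10r\mu/\sqrt\ell\le15r\mu/\sqrt\ell\le\eta\mu^2,$$

which is (3.6). So Theorem 3.1 applies to the whole cycle.

At Step 5 we therefore have $w\in\mathcal N(0,\mu)$ with $\mu<\ell^{5/2}r/8$, and Lemma 3.2 gives $\|z-z^*\|_\infty\le2\mu/\sqrt\ell$. If $|z_i|>2\mu/\sqrt\ell$, then $z_i^*$ has the sign of $z_i$, so $i\notin W(B^+)$. Every other index keeps its status and satisfies $|z_i^*|\le4\mu/\sqrt\ell<\ell^2r/2$. Hence $W(B^+)\subseteq W(B)$ and $s(B^+)<\ell^2r/2$. The two stated inequalities now follow from Lemma 3.5. □

## 4. Complexity of finding the optimal active set

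It remains to count the systems in a cycle and the number of cycles.

LEMMA 4.1. *For every $\ell\in(0,1]$, a cycle solves $O(\ell^{-1/2}\log(2/\ell))$ Newton systems.*

*Proof.* Steps 1 and 3 solve one system each. Step 2 solves at most $1+\ln(15000/\ell)/\ln(1+\eta)$ systems and ends with $\mu\le30000\,r/\ell$. Step 4 then solves at most $1+\ln(240000\,\ell^{-7/2})/\ln(1+\eta)$ systems. Finally, $\ln(1+\eta)\ge\sqrt\ell/2000$. □

Let $\nu$ be the least number of intervals $[t,2t/\ell]$, $t>0$, whose union contains $\{|z_i^*|\mid i\in W(B^0)\}$. This number is not an input of the algorithm.

THEOREM 4.1. *(Complexity of Finding the Optimal Active Set). Let Assumption (A) hold. For every $q$ and every starting point, the algorithm stops at $w^*$ after at most $\nu$ cycles. It thus finds the optimal active set, and also the set of degenerate indices, by solving*

$$O\left(1+\frac\nu{\sqrt\ell}\log\frac2\ell\right)$$

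*Newton systems. The implied constant is absolute, and $\nu\le|W(B^0)|\le n$.*

*Proof.* By Lemma 3.5, a cycle is executed only if $s(B)>0$. By Theorem 3.2, $W(B)\subseteq W(B^0)$ throughout. So the values of $s(B)$ at the beginnings of the cycles belong to $\{|z_i^*|\mid i\in W(B^0)\}$. Each of them exceeds the next by a factor greater than $2/\ell$, so no interval $[t,2t/\ell]$ contains two of them. Hence there are at most $\nu$ cycles. When the algorithm stops, $r(B)=0$ and $w(B)=w^*$. Lemma 4.1 gives the count. □

To compare this with (1.2), let $\sigma_+$ be the least nonzero value of $|z_i^*|$. It equals $\sigma_{LCP}$ for a nondegenerate problem.

COROLLARY 4.1. *Let Assumption (A) hold. Let $\hat w=(\hat x,\hat y)$, $\mu_0>0$ and $\beta_0\ge\max\{1,\|\Phi(\hat w,\mu_0)\|_\infty/\mu_0\}$. Unless the algorithm stops at its first basic point, it solves*

$$O\left(\frac1{\sqrt\ell}\log\frac{16\beta_0\mu_0}{\ell^2\sigma_+}\right) \tag{4.1}$$

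*Newton systems. For $\ell=\mathcal L$ and a nondegenerate problem, this is $O(\mathcal L^{-1/2}\log(\beta_0\mu_0/\tau))$.*

*Proof.* Let $F=\min\{\hat x,\hat y\}$ and $(u,v)=\hat w-w^*$. Since $0\le p(t,\mu_0)-\max\{t,0\}\le\mu_0$, we have $\|F\|_\infty\le2\beta_0\mu_0$. Both $(\hat x-F,\hat y-F)$ and $w^*$ are nonnegative and complementary, so $(u_i-F_i)(v_i-F_i)\le0$. Hence $u_iv_i\le2\|F\|_\infty\|(u,v)\|_\infty$, and (3.1) gives $\|(u,v)\|_\infty\le4\beta_0\mu_0/\ell$.

For $i\in W(B^0)$ we have $\hat z_iz_i^*\le0$, and therefore

$$\sigma_+\le|z_i^*|\le|\hat z_i-z_i^*|\le8\beta_0\mu_0/\ell .$$

It follows that $\nu\log(2/\ell)\le\log(2/\ell)+\log(8\beta_0\mu_0/(\ell\sigma_+))$, which gives (4.1). The last statement follows from $\tau\le\mathcal L^2\sigma_{LCP}/64$. □

If no lower bound for $\mathcal L$ is available, the last inequality of Theorem 3.2 provides a test. The *adaptive algorithm* starts with $\ell=1$. After a cycle it accepts $B^+$ if $r(B^+)\le(\ell/2)r(B)$. Otherwise it keeps $B$ and replaces $\ell$ by $\ell/4$ and $\eta$ by $\eta/2$. Let $\bar\nu\le n$ be the least number of intervals $[t,2t/\mathcal L]$ that cover all nonzero values $|z_i^*|$.

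THEOREM 4.2. *For every P-matrix, every $q$ and every starting point, the adaptive algorithm stops at $w^*$ after $O(1+\bar\nu\mathcal L^{-1/2}\log(2/\mathcal L))$ Newton systems.*

*Proof.* If $\bar\nu=0$, then $r(B^0)=0$ by Lemma 3.5. Let $\bar\nu\ge1$. By Theorem 3.2 no cycle with $\ell\le\mathcal L$ is rejected, so $\ell>\mathcal L/4$ throughout. By Lemma 3.5, all positive values of $r(B)$ lie in $\bar\nu$ intervals of the form $[t,2t/\mathcal L^3]$.

For a fixed value of $\ell$, there is at most one rejected cycle. Each accepted cycle reduces $r(B)$ by a factor of at least $2/\ell$, so the number of accepted cycles is at most

$$\bar\nu\left(1+\frac{\log(2/\mathcal L^3)}{\log(2/\ell)}\right).$$

By Lemma 4.1, the cycles with this value of $\ell$ solve $O(\bar\nu\ell^{-1/2}\log(2/\mathcal L))$ systems. Summation over the values $\ell=4^{-j}>\mathcal L/4$ proves the theorem. □

As an example, discounted turn-based stochastic games with two actions per state lead to matrices $M=S(E-\gamma P_1)(E-\gamma P_2)^{-1}S$, where $P_1,P_2$ are stochastic, $0<\gamma<1$, and $S$ is diagonal with entries $\pm1$, see [8]. Put $\xi=(E-\gamma P_2)^{-1}Su$. At an index where $|\xi_i|$ is largest, $u_i(Mu)_i\ge(1-\gamma)^2\|\xi\|_\infty^2$, while $\|(u,Mu)\|_\infty\le2\|\xi\|_\infty$. So $\mathcal L\ge(1-\gamma)^2/4$, and $O(\frac n{1-\gamma}\log\frac2{1-\gamma})$ linear systems suffice. The bound of [9] for strategy iteration is $O(\frac n{1-\gamma}\log\frac n{1-\gamma})$ iterations, each of which solves a Markov decision process.

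## 5. Sharpness of the complexity bound

A *Newton-system method* is a deterministic procedure that knows $n$, $q$, $\ell$ and $\nu$, and learns about $M$ only by queries. In a query it chooses $D$ and $f$, in any way depending on earlier answers, and receives the solution $(u,v)$ of (2.2). All other computation is free.

Products with $M$ (take $D=0$) and basic points are queries of this kind. So are the usual smoothing, semismooth and primal-dual interior point directions, after a row scaling. A residual in the equation $v=Mu$ can be moved into $f$. The algorithms of Sections 2 and 4 are Newton-system methods.

We construct hard problems by a resisting oracle, in the sense of Nemirovski and Yudin [17]. Let $0<\ell\le1/900$, let $T\ge1$ be an integer, and put

$$\delta=5\sqrt\ell\le\frac16,\qquad g=\frac{1-\delta}{1+\delta},\qquad\lambda=g(1-\delta).$$

Divide the indices into levels $0,\dots,T+1$. Level $0$ has four indices, levels $1,\dots,T$ have $2T+4$ indices each, and level $T+1$ has one index. In this section a superscript $j$ marks a vector on level $j$, or the restriction of a vector to that level.

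Call a pair $(a^j,s^j)$ *admissible* if

(a) the positive entries of $a^j$ have sum $g$, and the negative entries have sum $-g$;

(b) $|s_i^j|\in\{\delta,1\}$ for all $i$, with $|s_i^j|=1$ when $a_i^j>0$ and $|s_i^j|=\delta$ when $a_i^j<0$.

We fix the admissible pair $a^0=\frac g2(1,1,-1,-1)$, $s^0=(1,-1,\delta,-\delta)$. Given admissible pairs on levels $1,\dots,T$ and a sign $s^{T+1}=\pm1$, define a nilpotent matrix $N$ by

$$(N\xi)^0=0,\qquad(N\xi)^{j+1}=\big((a^j)^T\xi^j\big)s^{j+1},\quad0\le j\le T,$$

and set

$$M=(E+N)^{-1}(E-N),\qquad q=-(s^0,0,\dots,0). \tag{5.1}$$

LEMMA 5.1. *The matrix in (5.1) is a P-matrix with $\mathcal L\ge\ell$. The solution of LCP$(M,q)$ satisfies $(z^*)^j=\lambda^js^j$ for $0\le j\le T+1$, where $\lambda^j$ is the $j$th power of $\lambda$.*

*Proof.* With $\zeta=u-v$ and $\xi=u+v$, the equation $v=Mu$ is equivalent to $\zeta=N\xi$. Thus $\zeta^j=c_js^j$, where $c_0=0$ and $c_{j+1}=(a^j)^T\xi^j$. On level $0$ we have $u=v$, so we may write $\max_iu_iv_i=\varepsilon^2$ with $\varepsilon\ge0$. From $\xi_i^2=\zeta_i^2+4u_iv_i$ we get $|\xi_i|\le|\zeta_i|+2\varepsilon$. By admissibility,

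$$|c_{j+1}|\le g(1+\delta)|c_j|+4g\varepsilon\le(1-\delta)|c_j|+4\varepsilon .$$

Hence $\|\zeta\|_\infty\le4\varepsilon/\delta$ and

$$\|(u,v)\|_\infty\le\|\zeta\|_\infty+\varepsilon\le5\varepsilon/\delta=\varepsilon/\sqrt\ell .$$

So $\varepsilon>0$ whenever $u\neq0$, which means that $M$ is a P-matrix, and (3.1) gives $\mathcal L\ge\ell$.

Since $(a^0)^Ts^0=0$, we have $Nq=0$. Thus $y=Mx+q$ is equivalent to $x-y=N(x+y)-q$, and $z^*=N|z^*|-q$. The formula for $z^*$ follows level by level from $(a^j)^T|s^j|=\lambda$. □

THEOREM 5.1. *(Lower Bound). Let $0<\ell\le1/900$, let $\nu\ge1$ be an integer, and put*

$$T=\left\lfloor\frac{\nu}{60\sqrt\ell}\log\frac2\ell\right\rfloor-1,\qquad n=2T^2+4T+5 .$$

*Consider the nondegenerate P-matrix problems of order $n$ with $\mathcal L\ge\ell$ for which all values $|z_i^*|$ are covered by $\nu$ intervals $[t,2t/\ell]$. Every Newton-system method that finds the optimal active set of all these problems makes more than $T$ queries on one of them.*

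*Proof.* The assumptions give $T\ge1$. We first check that all problems (5.1) belong to the class. Since $3\delta\le1/2$, we have $\lambda\ge1-3\delta\ge2^{-6\delta}$. The choice of $T$ then gives $\lambda^{T+1}\ge(\ell/2)^{\nu/2}$. Also $\delta\ge(\ell/2)^{\nu/2}$. By Lemma 5.1, every $|z_i^*|$ lies in $[(\ell/2)^\nu,1]$, which is a union of $\nu$ intervals of the required form.

The vector $q$ is fixed in advance. In the variables $\zeta=u-v$ and $\xi=u+v$, a query reads

$$\zeta=N\xi,\qquad\xi=S\zeta+2f,\qquad S=2D-E. \tag{5.2}$$

We choose the pair on level $k$ when the $k$th query arrives, for $k=1,\dots,T$. At that time the pairs on levels $0,\dots,k-1$ are fixed. Forward substitution in (5.2) determines $\zeta^j$ and $\xi^j$ for $j<k$, and hence the number $c=(a^{k-1})^T\xi^{k-1}$. Let $S_k$ be the diagonal block of $S$ on level $k$. We choose an admissible pair such that $a^k$ is orthogonal to

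(i) $f^k$ and the level-$k$ parts of the vectors $\xi$ in the $k-1$ earlier answers;

(ii) $S_ks^k$.

To see that this is possible, split level $k$ into two halves of $T+2$ indices. On each half there is a nonzero vector orthogonal to the restrictions of the $k$ vectors in (i) and to the vector of ones, because $k+1<T+2$. Scale these two vectors to satisfy (a), and call them $a'$ and $a''$, extended by zero to the whole level.

On each half, let $s_i^k=1$ where the chosen vector is positive and $s_i^k=\delta$ elsewhere. Then change the sign of $s^k$ on either half, if necessary, so that

$$(a')^TS_ks^k\ge0\ge(a'')^TS_ks^k .$$

Some convex combination $a^k$ of $a'$ and $a''$ is orthogonal to $S_ks^k$. The pair $(a^k,s^k)$ is admissible and satisfies (i) and (ii).

We complete the answer to the $k$th query by

$$\zeta^k=cs^k,\qquad\zeta^j=0\quad(j>k),\qquad\xi=S\zeta+2f .$$

If the method stops before its $T$th query, we finish the construction with arbitrary further queries.

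Each answer satisfies (5.2) for the final matrix $N$. Indeed, for the $k$th answer this holds on levels $0,\dots,k$ by construction. On the remaining levels it amounts to $(a^j)^T\xi^j=0$ for $k\le j\le T$. For $j=k$ this follows from (i), (ii) and $\xi^k=cS_ks^k+2f^k$. For $j>k$ it is imposed by (i) at the $j$th query.

This verification does not involve $s^{T+1}$. The two problems with $s^{T+1}=1$ and $s^{T+1}=-1$ therefore give the same answers to the first $T$ queries. By Lemma 5.1, the last index is active in exactly one of them. A method that stops after at most $T$ queries is thus wrong on one of the two. □

Theorems 4.1 and 5.1 show that, for $\ell\le1/900$ and $\nu\ge1$, the worst-case number of Newton systems that a deterministic method needs to identify the optimal active set, taken over all dimensions, is

$$\Theta\left(\frac\nu{\sqrt\ell}\log\frac2\ell\right).$$

The upper bound allows degeneracy, and the lower bound already holds for nondegenerate problems. For the hard problems one may take $\hat x=0$, $\mu_0=1$ and $\beta_0=2$, and then $\sigma_{LCP}\ge(\ell/2)^\nu$ shows that (4.1) is sharp as well.

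Some condition on the dimension is unavoidable in Theorem 5.1, since $n$ queries reveal $M$. We do not know whether an order $n$ proportional to $T$ would suffice, or whether the lower bound holds for randomized methods.
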